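# The minimax cost of non-identical sampling generated by a Markov operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study classification from independent samples whose marginals converge like $i^{-b}$ in the dual of a Hölder space. The marginals are assumed to be the iterates, under one Markov operator preserving their limit, of a bounded initial density. For Tikhonov regularization with a convex loss we show that the drift error is controlled by an approximation functional of the initial density. It involves neither the regularization parameter nor the smoothness of the regression function. We prove a lower bound of the same size, valid for all algorithms, for every non-atomic limit and every bounded initial density vanishing on a set of positive measure. The two drift bounds agree up to constants if $b<1$ and up to a squared logarithm otherwise. For smooth kernels, under the usual hinge-loss approximation condition and no other condition on the labels, this determines the minimax rate up to an arbitrarily small power of the sample size.

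**Keywords** Binary classification · Non-identical sampling · Markov operator · Minimax lower bound

**Mathematics Subject Classifications** 68T05 · 62H30 · 62C20 · 60J05

## 1 Introduction

Let $X$ be a compact metric space, $Y=\{1,-1\}$, and $\rho$ a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$ and conditional distributions $\rho_x$. The regression function is $f_\rho(x)=\int_Yy\,d\rho_x$, and the Bayes rule is $f_c=\operatorname{sgn}(f_\rho)$, where $\operatorname{sgn}(0)=1$. The misclassification error $\mathcal R(\mathcal C)=\rho\{y\ne\mathcal C(x)\}$ of a classifier $\mathcal C:X\to Y$ satisfies

$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\neq f_c\}}|f_\rho|\,d\rho_X.\tag{1.1}$$

A *classifying loss* is a convex function $\phi:\mathbb R\to\mathbb R_+$ with $\phi'(0)<0$ and smallest zero $1$. Examples are the hinge loss $\phi_h(t)=(1-t)_+$ and the least-square loss $\phi_{ls}(t)=(1-t)^2$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. From a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, Tikhonov regularization produces the classifier $\operatorname{sgn}(f_{\mathbf z,\lambda})$, where

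$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.2}$$

Throughout, the sample points are independent. The law $\rho^{(i)}$ of the $i$th point has conditional distributions $\rho_x$, and its marginal satisfies

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_b\,i^{-b},\qquad i\in\mathbb N.\tag{1.3}$$

Here $0<s\le1$ and $b,C_b>0$. The norm of $C^s(X)$ is $\|f\|_\infty+|f|_{C^s}$, where $|f|_{C^s}$ is the Hölder seminorm.

This framework comes from Smale and Zhou [10], whose main examples are marginals generated by stochastic kernels and by dynamical systems. Polynomial convergence was treated in [5] for online algorithms and by Xiao and Pan [12] for the scheme (1.2). Dependent samples are considered in [4, 9]. Assuming $f_\rho\in C^s(X)$, Xiao and Pan bound the error due to drift by a quantity of order at least $\omega_b(m)\lambda^{-1/2}$, where

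$$\omega_b(m)=\begin{cases}m^{-b},&0<b<1,\\ (1+\log m)/m,&b=1,\\ 1/m,&b>1.\end{cases}$$

For the hinge loss they use the approximation condition

$$\inf_{f\in\mathcal H_K}\big\{\|f-f_c\|_{L^1_{\rho_X}}+\lambda\|f\|_K^2\big\}\le C_\beta\lambda^\beta,\qquad\lambda>0,\tag{1.4}$$

with $0<\beta<1$. For a $C^\infty$ kernel and $b<1$ their rate is $m^{-2b\beta/(1+2\beta)}+m^{-1/2+\varepsilon}$.

The one mechanism offered in [12] for producing a sequence as in (1.3) is the iteration of a stochastic integral operator on an initial measure. Our goal is to determine how far the rates can be improved for sequences produced in this way. We fix a probability density $g$ with respect to $\rho_X$ such that $0\le g\le B$.

**Definition 1** A Markov transition kernel $P$ on $X$ is *admissible* if $\rho_XP=\rho_X$ and the measures $\rho_X^{(i)}=(g\rho_X)P^i$ satisfy (1.3). It is a *density kernel* if $P(x,dx')=\psi(x,x')\,d\rho_X(x')$ for some function $\psi$.

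No reversibility or ergodicity is required, and (1.3) is assumed for this one initial measure only. The answer depends on how well $g$ is approximated by Hölder functions. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2_{\rho_X}$.

**Definition 2** The *approximation functional* of the initial density is

$$\mathcal A(t)=\inf_{h\in C^s(X)}\big\{\|g-h\|_2^2+t|h|_{C^s}\big\},\qquad t>0.$$

With $\mathcal D_m=\{1,2,4,\dots\}\cap[1,m]$, put

$$\Omega(m)=\max_{1\le k\le m}\frac km\,\mathcal A(k^{-b}),\qquad \Omega^*(m)=\min\bigg\{\mathcal A(\omega_b(m)),\ \frac1m\Big(\sum_{k\in\mathcal D_m}\sqrt{k\mathcal A(k^{-b})}\Big)^2\bigg\}.$$

The function $\mathcal A$ is nondecreasing, and $\mathcal A(\theta t)\le\theta\mathcal A(t)$ for $\theta\ge1$. It follows that

$$\Omega^*(m)\le\Omega(m)=\mathcal A(m^{-b})\ \text{ if }b<1,\qquad \Omega^*(m)\le(1+\log_2m)^2\,\Omega(m)\ \text{ for all }b.$$

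Our first result concerns the hinge loss. Let $\mathcal F$ be the set of all measurable regression functions whose Bayes rule satisfies (1.4). Define

$$\mathfrak R_m=\inf_{\mathcal C_{\mathbf z}}\ \sup_{P\text{ admissible}}\ \sup_{f_\rho\in\mathcal F}\ \mathbb E\big[\mathcal R(\mathcal C_{\mathbf z})-\mathcal R(f_c)\big],$$

where the infimum is over all learning rules. These may depend on $\rho_X$ and $g$.

**Theorem 1** *Let $X\subset\mathbb R^n$ and let $K$ be the restriction of a $C^\infty$ Mercer kernel on $\mathbb R^n$. Assume that $\rho_X$ has no atoms, that $g$ is bounded with $\rho_X\{g=0\}>0$, and that $\mathcal F$ is nonempty. For every $0<\varepsilon<\frac12$ there are $c,C>0$ such that for all $m$,*

$$c\big\{m^{-1/2}+\Omega(m)\big\}\le\mathfrak R_m\le C\big\{m^{-1/2+\varepsilon}+\Omega^*(m)\big\}.$$

*The upper bound is attained by (1.2) with $\phi=\phi_h$ and $\lambda=m^{-1/\beta}$. The lower bound holds even if $P$ is a bounded density kernel known to the learner.*

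The choice of $\lambda$ uses no knowledge of $b$, $s$ or $g$. Both drift bounds come from our second result, which involves only the sampling sequence. Let $\bar g_m$ be the density of $\frac1m\sum_{i=1}^m\rho_X^{(i)}$ with respect to $\rho_X$, and put $\chi_m^2=\|\bar g_m-1\|_2^2$.

**Theorem 2** *Let $X$ be a compact metric space and $0\le g\le B$.*

(i) *Every admissible $P$ satisfies $\chi_m^2\le C\,\Omega^*(m)$, where $C$ depends only on $b$, $C_b$, $s$ and the diameter of $X$.*

(ii) *Suppose that $\rho_X$ has no atoms and $a=\rho_X\{g=0\}>0$. For every $m$ there are an admissible bounded density kernel and a Borel set $U$ such that*

$$\rho_X^{(1)}(U)=\dots=\rho_X^{(m)}(U)=0,\qquad \rho_X(U)\ge2^{-15}(a/B)^2\min\{1,C_b\}\,\Omega(m).$$

In (ii) we have $\chi_m^2\ge\rho_X(U)$. So for $b<1$ both parts are sharp up to constants, for each individual pair $(\rho_X,g)$ covered by (ii).

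*Remark 1* If $g\in C^s(X)$ in Theorem 1, then $\mathcal A(t)\asymp t$ for $t\le1$. Hence $\mathfrak R_m\asymp m^{-b}$ for $b<\frac12$, and $\mathfrak R_m=m^{-1/2+o(1)}$ for $b\ge\frac12$. The drift exponent $2b\beta/(1+2\beta)$ of [12] improves to $b$ and no further. The i.i.d. exponent is reached exactly when $b\geq\frac12$, for every $\beta$.

*Remark 2* A single jump in $g$ changes the exponent. Let $\rho_X$ be uniform on $[0,1]$, let $g=2\cdot\mathbf 1_{[0,1/2]}$, and let $\eta=t^{1/(1+s)}\le\frac12$. A linear ramp of width $\eta$ gives $\mathcal A(t)\le6\eta$. Conversely, either $t|h|_{C^s}\ge\eta$, or $|h(x)-h(x+\eta)|\le1$ for all $x$, which forces $\|g-h\|_2^2\ge\eta/2$. Thus $\mathcal A(t)\asymp t^{1/(1+s)}$, and

$$\mathfrak R_m\asymp m^{-b/(1+s)}\qquad\text{for }b<(1+s)/2.$$

For $s=1$ and $\beta>\frac12$ this is slower than the rate in [12, Theorem 1]. That theorem does not list the hypothesis $f_\rho\in C^s(X)$, but it is deduced from a result that does. Without this hypothesis it cannot hold with a constant uniform over $\mathcal F$ and the admissible kernels.

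*Remark 3* The results of [4, 5, 9, 10, 12] are upper bounds, and we know of no earlier lower bound for the sampling of Definition 1. Minimax results for covariate shift, such as [7, 13], are stated through comparisons of the two marginals that (1.3) does not provide.

The closest work to Theorem 2(i) that we know is that of Brown [1], who derives $L^2$ convergence on Lipschitz functions from weak convergence of the transition probabilities. For reversible kernels this gives a $\chi^2$ bound for Lipschitz initial densities. When $g\in C^s(X)$, Theorem 2(i) reduces to the classical passage from decay of correlations to rates in the mean ergodic theorem [6]. See also [8] on weak norms and correlations. The contributions here are the bound for arbitrary bounded $g$, the construction matching it, and their consequences for learning.

Section 2 states the results for a general loss. Section 3 contains the upper estimates and Section 4 the construction. The learning rates are derived in Section 5.

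## 2 Results for a general loss

Let $\mathcal E^\phi(f)=\int_Z\phi(yf(x))\,d\rho$. Let $f_\rho^\phi:X\to[-1,1]$ be a measurable function such that $f_\rho^\phi(x)$ minimizes $t\mapsto\int_Y\phi(yt)\,d\rho_x$ for every $x$. The regularization error is

$$D(\lambda)=\min_{f\in\mathcal H_K}\big\{\mathcal E^\phi(f)-\mathcal E^\phi(f_\rho^\phi)+\lambda\|f\|_K^2\big\},$$

and $f_\lambda$ denotes the minimizer. Write $\pi(f)$ for the truncation of $f$ to $[-1,1]$, and set

$$\ell_f(x,y)=\phi(y\pi(f)(x))-\phi(yf_\rho^\phi(x)).$$

We keep two assumptions of [12]. The first bounds the covering numbers $\mathcal N(\eta)$ of the unit ball of $\mathcal H_K$ in $C(X)$: for some $r>0$,

$$\log\mathcal N(\eta)\le C_r\eta^{-r},\qquad\eta>0.\tag{2.1}$$

For the kernels in Theorem 1 this holds with every $r>0$ [15]. The second is a variance condition: for some $0\le\tau\le1$, all measurable $f$ and all $i$,

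$$\int_Z\ell_f^2\,d\rho^{(i)}\le C_\tau\Big(\int_Z\ell_f\,d\rho^{(i)}\Big)^\tau.\tag{2.2}$$

It always holds with $\tau=0$ and $C_\tau=\phi(-1)^2$. For $\phi_{ls}$ it holds with $\tau=1$ and $C_\tau=16$.

**Theorem 3** *Let $\phi$ be a classifying loss, let $0\le g\le B$, and let $P$ be admissible. Assume (2.1) and (2.2). Then for $0<\lambda\le1$,*

$$\mathbb E\big[\mathcal E^\phi(\pi(f_{\mathbf z,\lambda}))-\mathcal E^\phi(f_\rho^\phi)\big]\le4B\,D(\lambda)+C\big(m\lambda^{r/2}\big)^{-\frac1{2+r-\tau}}+C\,\Omega^*(m),$$

*where $C$ depends only on $\phi$, the diameter of $X$, and the parameters in (1.3), (2.1) and (2.2).*

For $g\in C^s(X)$ the drift term is $O(\omega_b(m))$, with no negative power of $\lambda$. The theorem needs no smoothness of $f_\rho$ and no growth condition on $\phi$. For the least-square loss, the drift term also escapes the square root in the usual comparison inequality.

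**Corollary 1** *Let $X$ and $K$ be as in Theorem 1, let $g$ be bounded, and let $P$ be admissible. Let $\phi=\phi_{ls}$ and suppose that $D(\lambda)\le C_\beta\lambda^\beta$ for $0<\lambda\le1$. With $\lambda=m^{-1/\beta}$ and any $0<\varepsilon<\frac12$,*

$$\mathbb E\big[\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\big]\le C\big\{m^{-1/2+\varepsilon}+\Omega^*(m)\big\},$$

*where $C$ is independent of $m$.*

The lower bound in Theorem 1 uses rough regression functions and an operator depending on $m$. We do not determine the minimax rate when $g$ is rough and $f_\rho$ is confined to a Hölder ball. For smooth $g$ we add two examples. The first shows that smoothness of $f_\rho$ does not remove the term $m^{-b}$. The second shows that the logarithm in $\omega_1(m)$ is a real cost.

**Theorem 4** (i) *Let $0<b<1$. There are a compact set $X\subset\mathbb R$, a $C^\infty$ kernel $K$, and regression functions $f^+,f^-\in\mathcal H_K$ with $|f^\pm|\equiv1$ that have the following property. For every $m$ there are a marginal $\rho_X$, a density $g$ with $\|g\|_{C^s(X)}\le4$, and an admissible $P$ under which every learning rule has expected excess misclassification error at least $\frac18\min\{1,C_b\}(2m)^{-b}$ for $f^+$ or for $f^-$.*

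(ii) *Let $s=b=1$. On a cylinder there are a marginal $\rho_X$, a smooth density $g$, a smooth map that is admissible for some $C_b$, and a class of noise-free labelings, all independent of $m$, that have the following property. For every $m$, the minimax expected error over the class is at most $1/(m+1)$ under i.i.d. sampling, and at least $(1+\log m)/(64m)$ under the generated sampling.*

## 3 Error analysis

In this section $P$ is admissible. For bounded $f$, let $Tf$ be the density of $(f\rho_X)P$ with respect to $\rho_X$. The operator $T$ is positive, preserves integrals, and satisfies $T1=1$. Hence the density $T^ig$ of $\rho_X^{(i)}$ takes values in $[0,B]$.

Put $u=g-1$ and $\|v\|_*=\|v\rho_X\|_{(C^s(X))^*}$. Then (1.3) reads $\|T^iu\|_*\le C_bi^{-b}$.

### 3.1 Error decomposition

We change the measure only once, in the conditional excess error, which is nonnegative and bounded. Define

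$$\Delta_m(f)=\frac1m\sum_{i=1}^m\int_Z\ell_f\,d\rho^{(i)},\qquad \Delta_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\ell_f(x_i,y_i).$$

**Lemma 1** *Every measurable $F:X\to[0,1]$ satisfies*

$$\int_XF\,d\rho_X\le2\int_XF\bar g_m\,d\rho_X+\chi_m^2.\tag{3.1}$$

*Consequently, every measurable $f$ satisfies*

$$\mathcal E^\phi(\pi(f))-\mathcal E^\phi(f_\rho^\phi)\le2\Delta_m(f)+\phi(-1)\chi_m^2.\tag{3.2}$$

*Proof* Integrate the inequality $F(1-2\bar g_m)\le(1-\bar g_m)^2$ to get (3.1). For (3.2), take $F(x)=\phi(-1)^{-1}\int_Y\ell_f(x,y)\,d\rho_x$. This is nonnegative by the choice of $f_\rho^\phi$. It is at most $1$ because $0\le\phi\le\phi(-1)$ on $[-1,1]$. □

### 3.2 Bounding the drift error

In [12], condition (1.3) is tested against the loss of a function in $\mathcal H_K$, whose Hölder norm may grow as $\lambda\to0$. We test it against approximations of $g$.

*Proof of Theorem 2(i)* We may assume $u\neq0$. Let $d$ be the diameter of $X$, and put $c_i=\langle T^iu,u\rangle=\langle T^iu,g\rangle$. Since $T^iu$ has mean zero, we may subtract a constant from any test function. This gives

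$$|\langle T^iu,h\rangle|\le C'i^{-b}|h|_{C^s}\quad(i\ge1),\qquad C'=(1+d^s)C_b.\tag{3.3}$$

Similarly $|\langle u,h\rangle|\le2d^s|h|_{C^s}$. Therefore $c_0\le\frac12c_0+\frac12\|g-h\|_2^2+2d^s|h|_{C^s}$ for every $h$, and

$$0<c_0\le\max\{1,4d^s\}\,\mathcal A(1).\tag{3.4}$$

In particular $\mathcal A(t)>0$ for all $t>0$.

Let $(W_i)_{i\ge0}$ be the stationary Markov chain with kernel $P$ and marginal $\rho_X$. Set

$$V_l=\mathbb E\Big(\sum_{i=1}^lu(W_i)\Big)^2=lc_0+2\sum_{j=1}^{l-1}\sum_{i=1}^jc_i,\qquad M=\max_{1\le l\le m}\frac{V_l}l.$$

For $i\le m$ we have $(T^iu)(W_m)=\mathbb E[u(W_{m-i})\mid W_m]$. By Jensen's inequality, every interval $I\subset\{1,\dots,m\}$ satisfies

$$\Big\|\sum_{i\in I}T^iu\Big\|_2^2\le|I|\,M.\tag{3.5}$$

In particular $\chi_m^2\le M/m$. The formula for $V_l$ also gives

$$M\le c_0+2\max_{j\le m}\Big|\sum_{i=1}^jc_i\Big|.$$

For $k\in\mathcal D_m$, choose $h_k\in C^s(X)$ and $\theta_k>0$ with $\sum_k\theta_k\le1$. Split $\{1,\dots,j\}$ into the intervals $I_k=[k,2k)\cap\{1,\dots,j\}$. Write $g=(g-h_k)+h_k$, and apply (3.5) to the first part and (3.3) to the second. We obtain

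$$\Big|\sum_{i\in I_k}c_i\Big|\le\sqrt{kM}\,\|g-h_k\|_2+C'k^{1-b}|h_k|_{C^s}\le\frac{\theta_kM}4+\frac k{\theta_k}\|g-h_k\|_2^2+C'k^{1-b}|h_k|_{C^s}.$$

Summing over $k$ and absorbing $M/2$ into the left side yields

$$M\le2c_0+4\sum_{k\in\mathcal D_m}\Big\{\frac k{\theta_k}\|g-h_k\|_2^2+C'k^{1-b}|h_k|_{C^s}\Big\}.\tag{3.6}$$

We use (3.6) twice. First take all $h_k$ equal and $\theta_k=\frac14\sqrt{k/m}$. Then $\sum_kk/\theta_k\le14m$ and $\sum_kk^{1-b}\le Cm\,\omega_b(m)$. Also $\mathcal A(1)\le m\mathcal A(\omega_b(m))$. With (3.4) we get $M\le Cm\mathcal A(\omega_b(m))$.

Next put $\alpha_k=\sqrt{k\mathcal A(k^{-b})}$ and $\theta_k=\alpha_k/\sum_{k'}\alpha_{k'}$, and optimize each $h_k$ separately. The $k$th term in (3.6) becomes at most $\max\{1,C'\}\alpha_k^2/\theta_k$. Since $c_0\le C\alpha_1^2$, we get $M\le C(\sum_k\alpha_k)^2$. Together the two bounds give $\chi_m^2\le C\Omega^*(m)$. □

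### 3.3 Bounding the sample error

This is the standard covering argument, as in [2, Chapter 10] and [12, Section 3.3]. Working in expectation avoids any bound on $\|f_\lambda\|_\infty$.

**Lemma 2** *Under the assumptions of Theorem 3, let $\eta=(m\lambda^{r/2})^{-1/(2+r-\tau)}$. Then*

$$\mathbb E\,\Delta_m(f_{\mathbf z,\lambda})\le2B\,D(\lambda)+C\eta.$$

*Proof* Fix $f$. We have $|\ell_f|\le\phi(-1)$. By (2.2) and concavity, the average variance of the variables $\ell_f(x_i,y_i)$ is at most $C_\tau\Delta_m(f)^\tau$. For $t>0$ put $w=(\Delta_m(f)+t)/2$. Bernstein's inequality gives

$$\operatorname{Prob}\{\Delta_m(f)-2\Delta_{\mathbf z}(f)>t\}=\operatorname{Prob}\{\Delta_m(f)-\Delta_{\mathbf z}(f)>w\}\le\exp\Big\{-\frac{mw^2}{2C_\tau(2w)^\tau+\frac43\phi(-1)w}\Big\}.$$

The event is empty unless $w\le2\phi(-1)$. Its probability is therefore at most $\exp(-cmt^{2-\tau})$.

Comparison with $f=0$ in (1.2) shows that $\|f_{\mathbf z,\lambda}\|_K^2\le\phi(0)/\lambda$. By (2.1), this ball has an $\eta$-net $f_1,\dots,f_N$ in $C(X)$ with

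$$\log N\le C\lambda^{-r/2}\eta^{-r}=Cm\eta^{2-\tau}.$$

Also $m\eta^{2-\tau}\ge1$, because $\lambda\le1$. Let $\Gamma=\max_j(\Delta_m(f_j)-2\Delta_{\mathbf z}(f_j))_+$. Integrating the union bound gives $\mathbb E\Gamma^{2-\tau}\le(1+\log N)/(cm)$, and so $\mathbb E\Gamma\le C\eta$. Since $\phi$ is Lipschitz on $[-1,1]$,

$$\Delta_m(f_{\mathbf z,\lambda})\le2\Delta_{\mathbf z}(f_{\mathbf z,\lambda})+\Gamma+C\eta.$$

Truncation does not increase the loss, so comparison with $f_\lambda$ in (1.2) gives

$$\mathbb E\Delta_{\mathbf z}(f_{\mathbf z,\lambda})\le\int_X\Big\{\int_Y\big[\phi(yf_\lambda(x))-\phi(yf_\rho^\phi(x))\big]d\rho_x\Big\}\bar g_m\,d\rho_X+\lambda\|f_\lambda\|_K^2.$$

The inner integral is nonnegative, $\bar g_m\le B$, and $B\ge1$. Hence the right side is at most $B\,D(\lambda)$. □

## 4 Constructing unsampled sets

In this section $\rho_X$ has no atoms. We build operators from towers, reduce the choice of a tower to a covariance problem for random densities, and then solve that problem.

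### 4.1 Towers

Let $(p_\nu)$ be a finite vector of positive probabilities. A *tower* of height $L$ is a Borel partition $\{E_{\nu,l}\}$ of $X$, with $1\le l\le L$, such that

$$\rho_X(E_{\nu,l})=\frac{p_\nu}L,\qquad \sum_\nu p_\nu\xi_{\nu,l}=0\quad\text{for every }l.$$

Here $\xi_{\nu,l}$ is the mean of $u$ over $E_{\nu,l}$.

The kernel of the tower acts as follows. A point of $E_{\nu,l}$ with $l<L$ moves according to $\rho_X$ conditioned on $E_{\nu,l+1}$. A point of $E_{\nu,L}$ moves according to $\rho_X$ conditioned on $\bigcup_{\nu'}E_{\nu',1}$. This is a bounded density kernel preserving $\rho_X$.

On $E_{\nu,l+1}$, the function $Tf$ equals the mean of $f$ over $E_{\nu,l}$. On the first level it equals the mean of $f$ over the last level. Since $u$ has mean zero on each level, induction gives

$$T^iu=\sum_\nu\sum_{l>i}\xi_{\nu,l-i}\,\mathbf 1_{E_{\nu,l}},\qquad i\ge1.\tag{4.1}$$

In particular $T^iu=0$ for $i\ge L$.

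We use the following consequence of Lyapunov's convexity theorem, due to Dvoretzky, Wald and Wolfowitz [3]. Given finitely many finite non-atomic measures $\mu$ and finitely many measurable functions $\psi_j\ge0$ with $\sum_j\psi_j=1$, there is a measurable partition $\{E_j\}$ such that $\mu(E_j)=\int\psi_j\,d\mu$ for every $j$ and every given $\mu$.

**Lemma 3** *Let $L>m$. Let $q_1,\dots,q_L$ be random probability densities with respect to $\rho_X$, defined on a finite probability space, and put $\xi_l=\langle q_l,g\rangle-1$. Suppose that $\mathbb Eq_l=1$ almost everywhere for every $l$, and that*

$$\big\|\mathbb E[\xi_lq_{l'}]\big\|_*\le\tfrac12C_b(l'-l)^{-b},\qquad l<l'.\tag{4.2}$$

*Then there are an admissible bounded density kernel and a set $U$ such that $\rho_X^{(i)}(U)=0$ for $1\le i\le m$ and*

$$\rho_X(U)=\Big(1-\frac mL\Big)\operatorname{Prob}\{\xi_1=\dots=\xi_L=-1\}.$$

*Proof* Index the outcomes by $\nu$, with probabilities $p_\nu>0$. The functions $\psi_{\nu,l}=p_\nu q_{\nu,l}/L$ sum to $1$. Partition $X$ into finitely many Borel sets $Q$ of diameter at most $\eta$, where $2B\eta^s\le\frac12C_bL^{-b}$. Apply the result of [3] to $g\rho_X$ and the measures $\mathbf 1_Q\rho_X$.

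The resulting sets $E_{\nu,l}$ have measure $p_\nu/L$, and the mean of $u$ over $E_{\nu,l}$ is the value $\xi_{\nu,l}$ of $\xi_l$. They form a tower, because $\mathbb E\xi_l=0$. The function $\mathbf 1_{E_{\nu,l}}-\psi_{\nu,l}$ has integral zero on each $Q$ and $L^1$ norm at most $2p_\nu/L$. Hence

$$\|\mathbf 1_{E_{\nu,l}}-\psi_{\nu,l}\|_*\le2\eta^sp_\nu/L.$$

Since $|\xi_l|\le B$, (4.1) and (4.2) give, for $1\le i<L$,

$$\|T^iu\|_*\le\frac1L\sum_{l>i}\big\|\mathbb E[\xi_{l-i}q_l]\big\|_*+2B\eta^s\le C_bi^{-b}.$$

Thus the kernel of the tower is admissible. Let $U$ be the union of the sets $E_{\nu,l}$ with $l>m$ and $\xi_{\nu,1}=\dots=\xi_{\nu,L}=-1$. It has the stated measure, and (4.1) shows that $T^ig=0$ on $U$ for $1\le i\le m$. □

### 4.2 Two families of random densities

Assume now that $a=\rho_X\{g=0\}>0$, and put

$$e=1-a^{-1}\mathbf 1_{\{g=0\}}.$$

Then $\int e\,d\rho_X=0$, $\langle e,g\rangle=1$ and $|e|\le1/a$. For $\zeta\in[-1,a]$, the function $q=1+\zeta e$ is a probability density with $\langle q,g\rangle-1=\zeta$.

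Densities of this form can produce the value $-1$ needed in Lemma 3. However, they contribute a positive multiple of $e$ to the covariance in (4.2), and $e$ is not small in $\|\cdot\|_*$. We cancel this contribution with a second family. It is built from a function that is small in $\|\cdot\|_*$ and yet correlated with $g$.

**Lemma 4** *For every $t>0$ there is a simple function $v$ with*

$$\int_Xv\,d\rho_X=0,\qquad|v|\le B,\qquad\|v\|_*\le t,\qquad\|v\|_2^2\le\mathcal A(t),\qquad\langle v,g\rangle\ge\tfrac13\mathcal A(t).$$

*Proof* Truncating $h$ to $[0,B]$ increases neither term in the definition of $\mathcal A(t)$. By the Arzelà–Ascoli theorem and lower semicontinuity of the seminorm, there is a minimizer $h$ with $0\le h\le B$. Let $v_0=g-h$, so that $|v_0|\le B$ and $\|v_0\|_2^2\le\mathcal A(t)$.

Compare $h$ with $h+\delta f$ and let $\delta\to0$ from both sides. This gives $|\langle v_0,f\rangle|\le\frac t2|f|_{C^s}$ for all $f\in C^s(X)$. Hence $v_0$ has mean zero and $\|v_0\|_*\le t/2$. Comparing $h$ with $(1+\delta)h$ gives $\langle v_0,h\rangle=\frac t2|h|_{C^s}$. Therefore

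$$\langle v_0,g\rangle=\|v_0\|_2^2+\tfrac t2|h|_{C^s}\ge\tfrac12\mathcal A(t),$$

which is positive by (3.4).

Let $v$ be the conditional expectation of $v_0$ on the finite partition into the sets $\{j\eta\le v_0<(j+1)\eta\}$. This preserves the mean and does not increase the $L^2$ or $L^\infty$ norm. Since $|v-v_0|\le\eta$ almost everywhere, the other two properties hold for small $\eta$. □

**Lemma 5** *Let $t>0$ and $\sigma=a/(4B)$. There are a number $\gamma$ with*

$$\frac{\sigma^2}{36}\mathcal A(t)\le\gamma\le\frac{a^2}4$$

*and a finitely valued random probability density $q$ with $\mathbb Eq=1$, such that $\xi=\langle q,g\rangle-1$ satisfies*

$$\big\|\mathbb E[\xi q]+\gamma e\big\|_*\le t.$$

*Proof* Take $v$ from Lemma 4. Let $A_j$ be its level sets of positive measure, $v_j$ its values there, and $g_j$ the mean of $g$ over $A_j$. Draw $J$ with $\operatorname{Prob}\{J=j\}=\rho_X(A_j)$, and set

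$$q=1-\sigma+\sigma\frac{\mathbf 1_{A_J}}{\rho_X(A_J)}+\sigma\Big(\frac{v_J}6-g_J+1\Big)e.$$

The last term has absolute value at most $7\sigma B/(6a)=7/24$, and $\sigma\le\frac14$. So $q\ge0$. Clearly $\int q\,d\rho_X=1$. Since $\mathbb Ev_J=0$ and $\mathbb Eg_J=1$, we have $\mathbb Eq=1$.

From $\langle e,g\rangle=1$ we get $\xi=\sigma v_J/6$. Using $\mathbb E[v_Jg_J]=\langle v,g\rangle$, we find

$$\mathbb E[\xi q]=\frac{\sigma^2}6v-\gamma e,\qquad\text{where}\quad\gamma=\frac{\sigma^2}6\Big(\langle v,g\rangle-\frac16\|v\|_2^2\Big).$$

Lemma 4 gives the norm estimate and the lower bound for $\gamma$. The upper bound follows from $\langle v,g\rangle\le B$. □

The next lemma is a version of the familiar example showing that Chebyshev's inequality is sharp for sums of uncorrelated variables.

**Lemma 6** *Let $0<\gamma\le a^2/4$ and let $N\geq 2$ be even. There are finitely valued random variables $\zeta_1,\dots,\zeta_N\in[-1,a]$ that are uncorrelated, have mean $0$ and variance $\gamma$, and all equal $-1$ with probability at least $\gamma/(2N)$.*

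*Proof* With probability $\gamma/(N+\gamma)$, let all $\zeta_j=-1$. Otherwise let

$$\zeta_j=\frac\gamma N+\delta S_j,\qquad\delta^2=\frac{\gamma(N-1)(N+\gamma)}{N^2}\le\gamma,$$

where $S$ is uniform among the vectors in $\{1,-1\}^N$ with sum zero. In this case $|\zeta_j|\le\gamma+\sqrt\gamma\le a$. Direct computation gives $\mathbb E\zeta_j=0$ and

$$\mathbb E[\zeta_j\zeta_{j'}]=\frac\gamma N+\frac{\gamma(N-1)}N\,\mathbb E[S_jS_{j'}].$$

It remains to note that $\mathbb E[S_jS_{j'}]=-1/(N-1)$ for $j\ne j'$. □

### 4.3 Combining the families

*Proof of Theorem 2(ii)* Let $k\le m$ attain the maximum defining $\Omega(m)$. Put

$$t=C_bk^{-b},\qquad N=2\lceil m/k\rceil\le4m/k,\qquad L=Nk\ge2m.$$

Take $q$ and $\gamma$ from Lemma 5, and $(\zeta_j)$ from Lemma 6 with this $\gamma$. Divide $\{1,\dots,L\}$ into $N$ consecutive blocks of length $k$. The random densities $q_l$ are constant on each block and are chosen after tossing a fair coin:

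- On heads, the blocks receive independent copies of $q$.
- On tails, block $j$ receives $1+\zeta_je$.

In both cases $\mathbb Eq_l=1$. If $l$ and $l'$ lie in different blocks, then $\mathbb E[\xi_lq_{l'}]=0$. This follows from independence on heads, and from $\mathbb E\zeta_j=\mathbb E[\zeta_j\zeta_{j'}]=0$ on tails. If $l<l'$ lie in the same block, then

$$\mathbb E[\xi_lq_{l'}]=\tfrac12\mathbb E[\xi q]+\tfrac12\gamma e.$$

By Lemma 5 its norm is at most $t/2$, and $t\le C_b(l'-l)^{-b}$ because $l'-l<k$. So (4.2) holds.

Lemma 3 now gives an admissible bounded density kernel and an unsampled set $U$ with

$$\rho_X(U)\ge\frac12\cdot\frac12\cdot\frac\gamma{2N}\ge\frac{\gamma k}{32m}\ge\frac{a^2}{18432\,B^2}\cdot\frac km\,\mathcal A(C_bk^{-b}).$$

Finally, $\mathcal A(C_bk^{-b})\ge\min\{1,C_b\}\mathcal A(k^{-b})$. □

## 5 Deriving the upper and lower rates

*Proof of Theorem 3* Apply (3.2) to $f_{\mathbf z,\lambda}$ and take expectations. Then use Lemma 2 and Theorem 2(i). □

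*Proof of Corollary 1* Apply Lemma 2 with $\tau=1$ and sufficiently small $r$. It gives $\mathbb E\Delta_m(f_{\mathbf z,\lambda})\le Cm^{-1+2\varepsilon}$. For the least-square loss,

$$\Delta_m(f)=\int_X(\pi(f)-f_\rho)^2\,\bar g_m\,d\rho_X.$$

The function $F=|f_\rho|\mathbf 1_{\{\operatorname{sgn}(f)\ne f_c\}}$ takes values in $[0,1]$ and is at most $|\pi(f)-f_\rho|$. By (1.1), (3.1) and the Cauchy–Schwarz inequality,

$$\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)\le2\sqrt{\Delta_m(f)}+\chi_m^2.$$

Take $f=f_{\mathbf z,\lambda}$, and apply Jensen's inequality and Theorem 2(i). □

*Proof of Theorem 1* For the hinge loss we may take $f_\rho^\phi=f_c$. Since $\phi_h$ is $1$-Lipschitz, (1.4) gives $D(m^{-1/\beta})\le C_\beta/m$. Apply Theorem 3 with $\tau=0$ and with $r$ so small that

$$\frac{1-r/(2\beta)}{2+r}\ge\frac12-\varepsilon.$$

The upper bound then follows from Zhang's inequality [14],

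$$\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)\le\mathcal E^{\phi_h}(f)-\mathcal E^{\phi_h}(f_c),$$

applied to $f=\pi(f_{\mathbf z,\lambda})$.

For the lower bound, fix $P$ and $U$ from Theorem 2(ii). Let $f_0$ be the Bayes rule of some member of $\mathcal F$. With $\eta=1/(2\sqrt m)$, consider the regression functions

$$f^\pm=\pm f_0\,(\mathbf 1_U+\eta\mathbf 1_{X\setminus U}).$$

Their Bayes rules are $\pm f_0$, so both belong to $\mathcal F$. At each point, any classifier disagrees with exactly one of these Bayes rules. By (1.1), its two excess errors add up to

$$\rho_X(U)+\eta(1-\rho_X(U))\ge\max\{\rho_X(U),\eta\}.$$

Let $\mathbb P_\pm$ be the two laws of $\mathbf z$. Almost surely no sample point falls in $U$, so the Hellinger affinity of $\mathbb P_+$ and $\mathbb P_-$ is $(1-\eta^2)^{m/2}$. Le Cam's inequality [11, Chapter 2] bounds the overlap of two probability measures from below by half their squared affinity. Thus

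$$\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge\tfrac12(1-\eta^2)^m\ge\tfrac38.$$

Every learning rule therefore has expected excess error at least $\frac3{16}\max\{\rho_X(U),\eta\}$ for $f^+$ or for $f^-$. □

*Proof of Theorem 4(i)* Let $X$ be the union of $I_0=[0,1]$, $I_1=[2,3]$ and $I_2=[4,5]$. Let $K(x,x')=\sum_j\mathbf 1_{I_j}(x)\mathbf 1_{I_j}(x')$, which extends to a $C^\infty$ Mercer kernel on $\mathbb R$. Put $f^\pm=\mathbf 1_{I_0\cup I_1}\pm\mathbf 1_{I_2}$.

Set $w=\frac14\min\{1,C_b\}(2m)^{-b}$. Let $\rho_X$ be uniform on each of the three intervals, with masses $1-2w$, $w$ and $w$. Take $g=(1-2w)^{-1}\mathbf 1_{I_0}$, so that $\|g\|_{C^s(X)}\le4$.

Cut $I_0$ into $2m$ equal pieces $E_{0,1},\dots,E_{0,2m}$. Cut $I_1$ into equal pieces $E_{1,1},\dots,E_{1,m}$, and $I_2$ into equal pieces $E_{1,m+1},\dots,E_{1,2m}$. These sets form a tower of height $2m$. Its kernel is admissible, because $T^iu=0$ for $i\ge2m$ and

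$$\|T^iu\|_*\le\|u\|_{L^1_{\rho_X}}=4w\le C_b(2m)^{-b}$$

for all $i$. By (4.1), $\rho_X^{(i)}(I_2)=0$ for $i\le m$. Thus $f^+$ and $f^-$ give the same law of $\mathbf z$, while the two errors of any classifier add up to at least $w$. One of the expected errors is at least $w/2$. □

*Proof of Theorem 4(ii)* We use the classical shear map. Let $X=[-1,1]\times(\mathbb R/\mathbb Z)$, with coordinates $(\theta,t)$, and let

$$d\rho_X=p(\theta)\,d\theta\,dt,\qquad p(\theta)=\tfrac12\log(1/|\theta|).$$

The map $(\theta,t)\mapsto(\theta,t+\theta)$ preserves $\rho_X$. Let $g=g(t)$ be a smooth probability density on the circle that vanishes on $[0,\frac12]$. Then $T^iu(\theta,t)=u(t-i\theta)$.

We first verify (1.3). Let $G$ be a periodic primitive of $u$. Let $f$ be bounded by $1$ and $1$-Lipschitz, and fix $t$. The function

$$F(\theta)=\big(f(\theta,t)-f(0,t)\big)p(\theta),\qquad F(0)=0,$$

is absolutely continuous, vanishes at $\pm1$, and satisfies $|F'|\le p+\frac12$ almost everywhere. Integration by parts gives

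$$\Big|\int_{-1}^1F(\theta)\,u(t-i\theta)\,d\theta\Big|\le\frac{2\|G\|_\infty}i.$$

For the term containing $f(0,t)$, put $H(x)=G(t+x)-G(t-x)$. Symmetry of $p$ and integration by parts give

$$\int_{-1}^1p(\theta)\,u(t-i\theta)\,d\theta=\frac1{2i}\int_0^i\frac{H(x)}x\,dx.$$

We have $|H(x)|\le2\|u\|_\infty|x|$. Since $H$ is odd and periodic, its primitive is bounded, uniformly in $t$. The last integral is therefore bounded uniformly in $i$ and $t$. Integrating over $t$ proves $\|T^iu\|_*\le C_b/i$ for some $C_b$.

For $0\le\alpha\le1$ let $U_\alpha=[-\alpha,\alpha]\times[\frac18,\frac38]$, and consider the labelings $y=1-2\cdot\mathbf 1_{U_\alpha}(x)$.

Under i.i.d. sampling, use the smallest $\alpha$ consistent with the sample. A test point is misclassified only if it is the unique negative point with largest $|\theta|$ among all $m+1$ points. By exchangeability this has probability at most $1/(m+1)$.

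Under the generated sampling, take $\alpha=1/(8m)$. For $(\theta,t)\in U_\alpha$ and $i\le m$ we have $t-i\theta\in[0,\frac12]$, so $\rho_X^{(i)}(U_\alpha)=0$. The parameters $0$ and $\alpha$ thus give the same law of $\mathbf z$. For one of them, the expected error of any given rule is at least

$$\tfrac12\rho_X(U_\alpha)=\frac{1+\log(8m)}{64m}.\qquad\square$$

## References

1. Brown, A.: Implications of weak convergence rates of Markov transition kernels. arXiv:2604.25867 (2026)
2. Cucker, F., Zhou, D.X.: Learning Theory: An Approximation Theory Viewpoint. Cambridge University Press, Cambridge (2007)
3. Dvoretzky, A., Wald, A., Wolfowitz, J.: Relations among certain ranges of vector measures. Pac. J. Math. **1**, 59–74 (1951)
4. Guo, Z.C., Shi, L.: Classification with non-i.i.d. sampling. Math. Comput. Model. **54**, 1347–1364 (2011)
5. Hu, T., Zhou, D.X.: Online learning with samples drawn from non-identical distributions. J. Mach. Learn. Res. **10**, 2873–2898 (2009)
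6. Kachurovskii, A.G.: The rate of convergence in ergodic theorems. Russ. Math. Surv. **51**, 653–703 (1996)
7. Kpotufe, S., Martinet, G.: Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833 (2018)
8. Oakley, B.W., Thiffeault, J.-L., Doering, C.R.: On mix-norms and the rate of decay of correlations. arXiv:2002.09953 (2020)
9. Sandrić, N., Šebek, S.: Learning from non-irreducible Markov chains. arXiv:2110.04338 (2021)
10. Smale, S., Zhou, D.X.: Online learning with Markov sampling. Anal. Appl. **7**, 87–113 (2009)
11. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
12. Xiao, Q.W., Pan, Z.W.: Learning from non-identical sampling for classification. Adv. Comput. Math. **33**, 97–112 (2010)
13. Zamolodtchikov, P.: A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897 (2026)
14. Zhang, T.: Statistical behavior and consistency of classification methods based on convex risk minimization. Ann. Stat. **32**, 56–85 (2004)
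15. Zhou, D.X.: Capacity of reproducing kernel spaces in learning theory. IEEE Trans. Inf. Theory **49**, 1743–1752 (2003)
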